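# Lower Bounds for Adding a Cardinality Constraint to Nice Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of relaxed 0/1 programs is $\alpha$-nice if randomized rounding keeps an $\alpha$ fraction of the objective value and ones can be deleted at proportional cost. Bläser, Heynen, and Manthey (*Inform. Process. Lett.*, 105(5):194–198, 2008) approximate such programs under a cardinality constraint with ratio $(1-\varepsilon)\alpha$ in time $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, provided that the relaxation can be solved efficiently. For classes given by linear programs, we lower the exponent to $c_\alpha/\varepsilon^2+O(1)$, where $c_\alpha=\frac{\alpha(1-\alpha)}{2\pi}$ for $\alpha\le\frac12$ and $c_\alpha=\frac1{8\pi}$ for $\alpha\ge\frac12$. For every rational $\alpha\in(0,1)$, we construct an $\alpha$-nice class of linear programs on which every black-box algorithm needs $n^{c_\alpha/\varepsilon^2-O(1/\varepsilon)}$ queries. If the programs are given explicitly, the same bound holds for the running time, unless satisfiability of polynomial-size circuits has a randomized algorithm that is exponentially faster than exhaustive search. Achieving the ratio $\alpha$ itself on this class is NP-hard. Finally, we show that pairwise independence alone does not suffice to derandomize their algorithm for Max-$\ell$SAT with cardinality constraint if $\ell\ge3$.

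*Key words:* approximation algorithms, randomized rounding, cardinality constraints, lower bounds

## 1 Introduction

For $y\in[0,1]^n$, write $\#(y)=\sum_i y_i$. The *rounding* of $y$ is the random vector $X\in\{0,1\}^n$ with independent entries and $\mathbb E[X]=y$. Following Bläser, Heynen, and Manthey [3], a class of non-negative functions on cubes $[0,1]^n$ is *$\alpha$-nice* if each member $f$ has three properties:

- **(N1)** Values of $f$ are computable in time polynomial in $n$.
- **(N2)** The rounding $X$ of any $y$ satisfies $\mathbb E[f(X)]\ge\alpha f(y)$.
- **(N3)** If $x\in\{0,1\}^n$ has $\kappa\ge1$ ones, then deleting a suitable one leaves a vector of value at least $(1-\frac1\kappa)f(x)$.

Given $f$ and an integer $1\le k\le n$, the task is to maximize $f(x)$ over all $x\in\{0,1\}^n$ with $\#(x)\le k$. We denote the maximum by $\mathrm{opt}$. An algorithm has *ratio* $\rho$ if it returns a feasible vector of value at least $\rho\cdot\mathrm{opt}$ with probability at least $2/3$.

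We call a class *solvable* if $f$ can be maximized over $\{y\in[0,1]^n:\#(y)\le k\}$ in polynomial time. We call it *linear* if each $f$ is given as $f(y)=\max\{c^Tw: Ay+Bw\le d\}$ by a rational program of size polynomial in $n$. The size is the length of the list of non-zero coefficients. Linear classes are solvable.

The main example is Max-$\ell$SAT-CC, which asks to satisfy clauses of length at most $\ell$ with maximum total weight while setting at most $k$ variables to true. Its standard relaxation is linear and $\rho_\ell$-nice for $\rho_\ell=1-(1-\frac1\ell)^\ell$ [3,7].

In this work, we ask how much the cardinality constraint must cost, in ratio and in running time, if niceness is all that we know about the program.

### 1.1 Known and Related Results

Bläser, Heynen, and Manthey [3] achieve the ratio $(1-\varepsilon)\alpha$ for every solvable $\alpha$-nice class. If $k$ exceeds a threshold $k_{\varepsilon,\alpha}$, they round a fractional optimum and delete the surplus ones. Otherwise, they search exhaustively. Their proof gives $k_{\varepsilon,\alpha}=(16+o(1))\,\varepsilon^{-2}\ln(1/\varepsilon)$, which is also the exponent of the running time. They further state that pairwise independent variables derandomize the algorithm for Max-$\ell$SAT-CC. We know of no faster algorithm and no lower bound for nice classes in general.

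Particular problems allow for more. Sviridenko [12] obtains the ratio $1-e^{-1}$ for clauses of arbitrary length, with no loss of $\varepsilon$. Pipage rounding [1] meets a cardinality constraint exactly for coverage problems. Semidefinite programming gives better ratios for constraints of arity two [11].

The quantity $1/\sqrt{2\pi k}$, which governs our bounds, is familiar from the correlation gap of uniform matroids [13] and from multi-coverage [2]. As for exponents of approximation schemes, Bringmann, Kulik, and Węgrzycki [4] tie the exponent for two-dimensional knapsack to that of $k$-SUM. Chekuri, Ueltzen, and Vondrák [5] give pairwise independent families whose members are all poor solutions for a non-monotone submodular function.

We borrow three known ideas: partial enumeration, which is standard for budget constraints; hiding a random set from an oracle, as in [10]; and checking a circuit through locally consistent views of low-degree extensions, as in the no-signaling proofs of Kalai, Raz, and Rothblum [9].

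### 1.2 New Results

Throughout, $\alpha\in(0,1)$ is a fixed rational number, and
$$\theta=\min\{\alpha,\tfrac12\},\qquad c_\alpha=\frac{\theta(1-\theta)}{2\pi}.$$

We achieve the ratio $(1-\varepsilon)\alpha$ in time $n^{c/\varepsilon^2+O(1)}$, with $c=c_\alpha$ for linear classes and $c=\frac\alpha{2\pi}$ for solvable classes (Theorem 2). Both constants are optimal for black-box algorithms, without any complexity assumption (Theorem 8).

For explicitly given linear programs, any constant below $c_\alpha$ would yield a randomized $2^{(1-\delta)N}$-time satisfiability algorithm for polynomial-size circuits with $N$ inputs (Theorem 10). Since the reduction handles general circuits, it does not rely on the strong exponential time hypothesis for CNF formulas. Removing $\varepsilon$ altogether is NP-hard (Theorem 11). We also show that the best threshold $k_{\varepsilon,\alpha}$ is $\frac1{2\pi\varepsilon^2}-O(\frac1\varepsilon)$ (Theorem 6).

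These lower bounds concern the general technique. They use classes built for the purpose and imply no hardness for Max-$\ell$SAT-CC. For that problem, we show that the best point of a pairwise independent sample space may achieve a ratio of only $\frac{\ell+1}{2\ell}+o(1)$, and that even $(\ell-1)$-wise independence does not guarantee $\rho_\ell-\varepsilon$ if $\ell\ge3$ (Theorem 12).

## 2 Randomized Rounding with Partial Enumeration

Let $S$ be a sum of independent 0/1 variables, with mean $s$ and variance $\sigma^2\le s$. We write $r_+=\max\{r,0\}$ and use three facts.

- **(F1)** If $g$ is convex and $Z_s$ is Poisson with mean $s$, then $\mathbb E[g(S)]\le\mathbb E[g(Z_s)]$. For one summand, this holds because, on the integers, $g$ is at least the affine function that agrees with it at $0$ and $1$. In general, replace the summands one at a time.
- **(F2)** For $\Delta>0$, both $\mathbb E[(S-s-\Delta)_+]$ and $\mathbb E[(s-\Delta-S)_+]$ are at most $\sigma^2/(4\Delta)$. This follows from $(r-\Delta)_+\le r^2/(4\Delta)$ and holds for any random variable.
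- **(F3)** $\mathbb E[(S-s)_+]\ge\sigma/\sqrt{2\pi}-1$. This follows from Goldstein's bound [8]: if $\xi_i$ are independent and centered with total variance $\sigma^2>0$, then $\sum_i\xi_i/\sigma$ has Wasserstein distance at most $\sum_i\mathbb E|\xi_i|^3/\sigma^3$ from the standard normal distribution. In our case, $\sum_i\mathbb E|\xi_i|^3\le\sigma^2$.

By repeated use of (N3), a vector $x$ with $\kappa\ge j$ ones can be *trimmed* in polynomial time to a vector with $j$ ones and value at least $\frac j\kappa f(x)$ [3, Lemma 1]. The next lemma shows that trimming costs less if some entries of $y$ are already one.

**Lemma 1** *Let $f$ belong to an $\alpha$-nice class, and let $0<\varepsilon<1$. Suppose that $\#(y)\le k$, that $f(y)\ge\mathrm{opt}$, and that at least $t\ge0$ entries of $y$ equal one, where*
$$k-t\le2\pi\varepsilon^2k^2.\tag{1}$$
*Round $y$ and, if necessary, trim the result to $k$ ones. The vector $\tilde X$ obtained satisfies $f(\tilde X)\ge(1-\varepsilon)\alpha f(y)$ with probability at least $\alpha\varepsilon^2/n$.*

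**PROOF.** We may assume $f(y)>0$. Let $X$ be the rounding, $S=\#(X)$, and $m=k-t$. Apply (F1) to $S-t$, whose mean is at most $m$. With Stirling's formula, we get
$$\mathbb E[(S-k)_+]\le\mathbb E[(Z_m-m)_+]=\frac{m^{m+1}e^{-m}}{m!}\le\sqrt{\frac m{2\pi}}\le\varepsilon k.$$
Thus $W=\max\{1,S/k\}$ satisfies $\mathbb E[W]\le1+\varepsilon$ and $W\le n$. Moreover, $f(X)\le Wf(\tilde X)$ and $f(\tilde X)\le f(y)$. If $p$ is the probability in question, then
$$\alpha f(y)\le\mathbb E[Wf(\tilde X)]\le(1+\varepsilon)(1-\varepsilon)\alpha f(y)+pnf(y).$$
Hence $p\ge\alpha\varepsilon^2/n$. □

---

**Algorithm 1** Rounding with Partial Enumeration

**Input:** $f$, $k$, $\varepsilon$, and an integer $t\ge1$
**Output:** $x\in\{0,1\}^n$ with $\#(x)\le k$

1. Collect all 0/1 vectors with at most $\min\{t,k\}$ ones. If $t\ge\alpha k$, go to step 5.
2. If the class is linear, let $\mathcal T$ consist of all sets of $t$ positions. Otherwise, let $\mathcal T=\{\emptyset\}$.
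3. For each $T\in\mathcal T$, maximize $f(y)$ subject to $\#(y)\le k$ and $y_i=1$ for $i\in T$.
4. Round and trim each maximizer $\lceil n^2/(\alpha\varepsilon^2)\rceil$ times, and collect the results.
5. Return the best vector collected.

---

**Theorem 2** *Fix $0<\varepsilon<1$. The ratio $(1-\varepsilon)\alpha$ can be achieved in time $n^{c/\varepsilon^2+O(1)}$, where $c=c_\alpha$ for linear $\alpha$-nice classes and $c=\frac\alpha{2\pi}$ for solvable $\alpha$-nice classes.*

**PROOF.** Run Algorithm 1 with $t=\lceil c/\varepsilon^2\rceil$, and let $x^*$ be optimal. If $\#(x^*)\le t$, then step 1 finds $x^*$. If $\#(x^*)>t\ge\alpha k$, then step 1 finds $x^*$ trimmed to $t$ ones, which has value at least $\alpha\cdot\mathrm{opt}$. So assume $t<\#(x^*)$ and $t<\alpha k$.

In the solvable case, $k>t/\alpha\ge1/(2\pi\varepsilon^2)$. Thus Lemma 1 applies with no entries fixed.

In the linear case, some $T$ consists of ones of $x^*$, and its maximizer satisfies $f(y)\ge\mathrm{opt}$. Since $t/k<\alpha$, we have
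$$\frac tk\Bigl(1-\frac tk\Bigr)\le\theta(1-\theta)\le2\pi\varepsilon^2t,$$
which is (1). In both cases, step 4 fails with probability at most $e^{-n}$. □

## 3 A Nice Class of Linear Programs

We now show that condition (1) is sharp up to $O(\sqrt k)$. We build a function that satisfies (N2) for one of two reasons. If $\#(X)$ has large variance, then $X$ often has more than $k$ ones, and the function rewards this overshoot. If the variance is small, then $X$ keeps a large overlap with $y$, and the function rewards the overlap. A feasible vector cannot collect the first reward, and the second is hard to find.

In this section, hidden constants depend only on $\alpha$. The *parameters* are a sufficiently large integer $k$, a rational $\varepsilon$ with $0<\varepsilon\le1/\sqrt k$, and an integer $t$ with $1\le t\le\beta k$, where $\beta=(1-\varepsilon)\alpha$. Set
$$\gamma=\frac{1+\alpha}2,\qquad a=\frac{(1-\beta)k}{k-t},$$
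$$\psi(r)=(1-a)k+ar,\qquad b(\kappa)=\min\bigl\{\kappa,\ \gamma k,\ \beta\max\{k,\kappa\}\bigr\}.$$
Then $1-\alpha\le a\le1$, $\psi(t)=\beta k$, and $\psi(k)=k$.

Let $P\subseteq\{z\in[0,1]^n:\#(z)\le k\}$ be any non-empty polytope, described by linear inequalities that may use auxiliary variables. Multiplying their right-hand sides by $\lambda\ge0$ expresses $z\in\lambda P$ by constraints that are linear in $z$ and $\lambda$. Let $f_P(y)$ be the value of the following program in the variables $\varphi,h,\lambda,\mu,u,v,z$:

$$\begin{aligned}
\text{maximize}\quad&\varphi\\
\text{subject to}\quad&\varphi\le\#(y),\qquad\varphi\le(1-a)k\lambda+a\,\#(v)+h,\\
&h\le\gamma k(1-\lambda),\qquad h\le\beta k(1-\lambda-\mu)+\beta\,\#(u),\\
&0\le u_i\le\min\{y_i,\mu\},\qquad0\le v_i\le\min\{y_i,z_i\}\quad\text{for all }i,\\
&z\in\lambda P,\qquad\lambda,\mu\ge0,\qquad\lambda+\mu\le1.
\end{aligned}\tag{2}$$

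Since $\#(v)\le\lambda k$, we have $0\le f_P(y)\le\min\{\#(y),k\}$. If $y\in P$ and $\#(y)=k$, then the choice $\lambda=1$, $v=z=y$ shows $f_P(y)=k$.

**Lemma 3** *Let $R(x)=\max_{z\in P}x^Tz$. For every $x\in\{0,1\}^n$ with $\kappa$ ones,*
$$f_P(x)=\max\bigl\{b(\kappa),\ \min\{\kappa,\psi(R(x))\}\bigr\}.\tag{3}$$
*The function $f_P$ is monotone on $\{0,1\}^n$ and satisfies (N3).*

**PROOF.** Fix $\lambda$ and $\mu$. The largest possible values of $\#(u)$ and $\#(v)$ are $\mu\kappa$ and $\lambda R(x)$. The best $\mu$ is $0$ or $1-\lambda$, so the second bound on $\varphi$ becomes
$$\lambda\,\psi(R(x))+(1-\lambda)\min\bigl\{\gamma k,\ \beta\max\{k,\kappa\}\bigr\}.$$
This is maximized at $\lambda\in\{0,1\}$, which proves (3) and monotonicity.

It suffices to check (N3) for each term of the maximum. For the first term, it holds because $b(\kappa)/\kappa$ is non-increasing. For the second, let $z$ attain $R(x)$, and delete the one of $x$ with the smallest $z_i$. Then $R$ keeps at least a fraction $1-1/\kappa$ of its value. So does $\psi(R)$, since $\psi$ is affine and increasing with $\psi(0)\ge0$, and so does $\kappa$. □

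Write $z(B)=\sum_{i\in B}z_i$. We call $P$ *peaked* if it contains a 0/1 vector with $k$ ones. We call it *flat* if $z(B)\le t$ whenever $z\in P$ and $|B|\le k$. By (3), the optimum of $f_P$ under the bound $k$ satisfies
$$\mathrm{opt}=k\ \text{ if $P$ is peaked},\qquad\mathrm{opt}\le(1-\varepsilon)\alpha k\ \text{ if $P$ is flat}.\tag{4}$$

**Lemma 4** *There is a constant $C_1>0$ with the following property. Let $S$ be a sum of independent 0/1 variables with mean $s\le k$ and variance $\sigma^2$. If $s\le k-2\sqrt k$ or $\sigma\ge\sqrt{2\pi}\,\varepsilon k+C_1$, then $\mathbb E[b(S)]\ge\alpha s$.*

**PROOF.** Let $s_0=k-2\sqrt k$ and $p(s)=\mathbb E[\min\{Z_s,\beta k\}]$. By (F1), $\mathbb E[b(S)]\ge p(s)$. We have $p(0)=0$, and $p$ is concave because $\frac d{ds}\mathbb E[g(Z_s)]=\mathbb E[g(Z_s+1)-g(Z_s)]$ for bounded $g$. Since $s_0-\beta k=\Omega(k)$, (F2) gives
$$p(s_0)\ge\beta k-O(1)\ge\alpha k-\alpha\sqrt k-O(1)\ge\alpha s_0.$$
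By concavity, $p(s)\ge\alpha s$ for all $s\le s_0$.

Now let $s>s_0$. We have
$$b(\kappa)=\beta k+\beta(\kappa-k)_+-(\beta k-\kappa)_+-\beta(\kappa-\gamma k/\beta)_+.$$
Both $s-\beta k$ and $\gamma k/\beta-s$ are $\Omega(k)$, so the last two terms have expectation $O(1)$ by (F2). Using $(S-k)_+\ge(S-s)_+-(k-s)$ and (F3), we get
$$\mathbb E[b(S)]\ge\beta s+\frac{\beta\sigma}{\sqrt{2\pi}}-O(1)\ge\beta(1+\varepsilon)s+\frac{\beta C_1}{\sqrt{2\pi}}-O(1).$$
Here $\beta(1+\varepsilon)s=\alpha(1-\varepsilon^2)s\ge\alpha s-1$ and $\beta\ge\alpha/2$. Thus a large enough $C_1$ works. □

**Lemma 5** *There is a constant $C\ge2C_1+4$ such that $f_P$ satisfies (N2) for every $P$, provided that*
$$k-t\ge2\pi\varepsilon^2k^2+C\sqrt k.\tag{5}$$

**PROOF.** Take an optimal solution of (2), so that $\varphi=f_P(y)$. By monotonicity, it suffices to find some $y'\le y$ whose rounding $X$ satisfies $\mathbb E[f_P(X)]\ge\alpha\varphi$. If $\varphi\le k-2\sqrt k$, choose any $y'\le y$ with $\#(y')=\varphi$, and apply (3) and Lemma 4.

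Assume $\varphi>k-2\sqrt k$. The constraints, together with $a\ge1-\gamma$ and $\#(v)\le\lambda k$, give
$$k-\varphi\ge(1-\gamma)(1-\lambda)k+a\bigl(\lambda k-\#(v)\bigr)\ge(1-\gamma)\bigl(k-\#(v)\bigr).$$
Hence $\#(v)\ge k-O(\sqrt k)$. Choose $y'$ with $v\le y'\le y$ and $\#(y')=\min\{\#(y),k\}\ge\varphi$. Let $S=\#(X)$ and $\sigma^2=\sum_iy_i'(1-y_i')$. If $\sigma\ge\sqrt{2\pi}\,\varepsilon k+C_1$, then Lemma 4 applies again.

Otherwise, $\sigma^2\le2\pi\varepsilon^2k^2+O(\sqrt k)$. Since $v$ is dominated by a point of $P$, we have $R(X)\ge X^Tv$. Therefore, by $v\le y'$ and (5),
$$\mathbb E[R(X)]\ge\#(v)-\sum_i(1-y_i')v_i\ge\#(v)-\sigma^2\ge t+\bigl(C-O(1)\bigr)\sqrt k,$$
where the hidden constant does not depend on $C$.

Since $\psi(R(X))\le k$, equation (3) implies $f_P(X)\ge\psi(R(X))-(k-S)_+$. Moreover, $\mathbb E[(k-S)_+]\le2\sqrt k+\sigma\le3\sqrt k$. Altogether,
$$\mathbb E[f_P(X)]\ge\beta k+a\bigl(C-O(1)\bigr)\sqrt k-3\sqrt k.$$
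As $\beta k\ge\alpha k-\sqrt k$ and $a\ge1-\alpha$, this is at least $\alpha k\ge\alpha\varphi$ for large enough $C$. □

Let $\mathcal L_\alpha$ consist of all $f_P$ whose parameters satisfy (5) and whose program has size at most $n^2$. By Lemmas 3 and 5, $\mathcal L_\alpha$ is a linear $\alpha$-nice class. The size bound can always be met by *padding*, that is, by adding coordinates on which $P$ vanishes.

**Theorem 6** *Let $y$ maximize $f$ subject to $\#(y)\le k$. For every $f$ in an $\alpha$-nice class,*
$$\mathrm{opt}\ge\Bigl(1-\frac1{\sqrt{2\pi k}}\Bigr)\alpha f(y).$$
*For every sufficiently large $k$, some $f\in\mathcal L_\alpha$ has $f(y)>0$ and*
$$\mathrm{opt}\le\Bigl(1-\frac1{\sqrt{2\pi k}}+O\Bigl(\frac1k\Bigr)\Bigr)\alpha f(y).$$
*Thus the best threshold $k_{\varepsilon,\alpha}$ in [3, Theorem 2], over all rounding methods, is $\frac1{2\pi\varepsilon^2}-O(\frac1\varepsilon)$.*

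**PROOF.** Lemma 1 with $t=0$ gives the first bound, and repetition attains it in polynomial time. For the second, take $t=1$ and a rational $\varepsilon=1/\sqrt{2\pi k}-O(1/k)$ that satisfies (5). The padded box $P=[0,1/k]^{k^2}$ is flat and contains a point with coordinate sum $k$. Hence $f_P(y)=k$, and (4) applies. Solving both bounds for $k$ gives the threshold. □

For bounds on the running time, we want $t$ to be as large as possible.

**Lemma 7** *For every sufficiently small $\varepsilon>0$, there are parameters $k,\varepsilon',t$ that satisfy (5), with $\varepsilon'>\varepsilon$ and $t\ge c_\alpha/\varepsilon^2-O(1/\varepsilon)$.*

**PROOF.** Let
$$\varepsilon'=\frac1{\lceil1/\varepsilon\rceil-1},\qquad k=\Bigl\lfloor\frac{1-\theta}{2\pi\varepsilon'^2}\Bigr\rfloor,\qquad t=\lfloor\theta k-C\sqrt k\rfloor.$$
Then $\varepsilon'\le1/\sqrt k$ and $1\le t\le\alpha k-\sqrt k\le(1-\varepsilon')\alpha k$. Condition (5) follows from $2\pi\varepsilon'^2k^2\le(1-\theta)k$. The bound on $t$ follows from $1/\varepsilon'\ge1/\varepsilon-1$. □

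## 4 Lower Bounds for Black-Box Algorithms

A black-box algorithm knows $n$ and $k$ and accesses $f$ only through an oracle. The *weak oracle* evaluates $f$ and solves the relaxed problem for any cardinality bound. This is the access used in [3]. The *strong oracle* receives any polytope $Q\subseteq[0,1]^n$ and returns a maximizer of $f$ on $Q$ together with its value. Both oracles may break ties arbitrarily. Algorithm 1 works with the strong oracle for linear classes and with the weak oracle for solvable classes.

**Theorem 8** *Fix a sufficiently small $\varepsilon>0$, and consider randomized black-box algorithms with ratio $(1-\varepsilon)\alpha$ and unlimited computing power. For large $n$, the following holds.*

*(a) On $\mathcal L_\alpha$, they need $n^{c_\alpha/\varepsilon^2-O(1/\varepsilon)}$ queries to the strong oracle.*

*(b) On a suitable solvable $\alpha$-nice class, they need $n^{\alpha/(2\pi\varepsilon^2)-O(1/\varepsilon)}$ queries to the weak oracle.*

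**PROOF.** (a) Take $k,\varepsilon',t$ from Lemma 7, and let
$$P_0=\{z\in[0,1]^n:\ \#(z)\le k,\ \ z(B)\le t\text{ for all }B\text{ with }|B|=k\}.$$
For a set $A$ of $k$ positions, obtain $P_A$ by deleting the constraints with $|B\cap A|>t$. Then $P_0$ is flat, while $P_A$ contains the indicator vector of $A$ and is peaked.

Both polytopes have short descriptions. The sum of the $j$ largest entries of $z$ in a set $I$ is at most $s$ if and only if $jr+\sum_{i\in I}(z_i-r)_+\le s$ for some real $r$. For $P_0$, we bound the sum of the $k$ largest entries. For $P_A$, we bound, for each $j\le t$, the sum of the $j$ largest entries in $A$ and the $k-j$ largest outside $A$. Thus $f_{P_0},f_{P_A}\in\mathcal L_\alpha$ for large $n$.

For the analysis, we use the original descriptions. A query $Q$ to $f_{P_0}$ amounts to solving (2) with $y\in Q$ as additional variables. This program has $4n+4$ variables. Fix an optimal solution for each $Q$. By duality and Carathéodory's theorem, at most $4n+4$ constraints certify its optimality. The same answer is valid for $f_{P_A}$ unless one of these constraints has been deleted. We let the oracle for $f_{P_A}$ give this answer whenever it is valid.

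Now choose $A$ uniformly at random. For a fixed $B$,
$$\Pr\bigl[|B\cap A|>t\bigr]\le2^k(k/n)^{t+1}.$$
Suppose that the algorithm makes at most $T$ queries, the last of which evaluates its output. Fix its random bits and consider its run on $f_{P_0}$. The run on $f_{P_A}$ is identical, except with probability at most $T(4n+4)2^k(k/n)^{t+1}$. If the runs are identical, then by (4) the output has value at most $(1-\varepsilon')\alpha k<(1-\varepsilon)\alpha k$, although $\mathrm{opt}=k$. Hence $T=\Omega(n^t)$, with a constant that depends on $k$.

(b) Keep $\varepsilon'$, but let
$$k=\Bigl\lfloor\frac1{2\pi\varepsilon'^2}-\frac C{\varepsilon'}\Bigr\rfloor,\qquad t=\lfloor(1-\varepsilon')\alpha k\rfloor=\frac\alpha{2\pi\varepsilon^2}-O\Bigl(\frac1\varepsilon\Bigr).$$
Then $k-2\pi\varepsilon'^2k^2\ge2\pi C\varepsilon'k\ge C\sqrt k$. Since $C\ge2C_1+4$, this implies $\sqrt{2\pi}\,\varepsilon'k+C_1\le\sqrt k-2$.

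For $n\ge k^2$, define $f_P'$ as follows. It agrees with $f_P$ on $\{0,1\}^n$. It equals $\#(y)$ if all entries of $y$ are equal and $\#(y)\le k$. It is zero elsewhere. Our class consists of these functions, for all small $\varepsilon'$ and all $P$ for which (2) has size at most $n^2$.

Property (N1) is clear, and (N3) follows from Lemma 3, which does not use (5). Property (N2) needs checking only for constant vectors with $s=\#(y)\le k$. If $s>k-2\sqrt k$, their variance is $s-s^2/n\ge(\sqrt k-2)^2$. So Lemma 4 applies for every such $s$.

For any bound $k'$, the constant vector with sum $\min\{k,k'\}$ is a fractional optimum. Thus the class is solvable, and this answer reveals nothing about $P$. The only informative queries evaluate $f_P$ at 0/1 vectors, and the argument of (a) shows that $\Omega(n^t)$ of them are needed. □

## 5 Lower Bounds for Explicit Programs

If the algorithm can read the program, we have to hide the peak of $P$ by computational means. We encode the input of a circuit by $k$ symbols, any $t$ of which determine it. A set of $k$ coordinates then points to only a few inputs, and a small linear system can rule out each of them.

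**Lemma 9** *Fix integers $2\le t<k$. Given a circuit of fan-in two with $N$ inputs and $\mathrm{poly}(N)$ gates, we can construct a polytope $P$ that is peaked if the circuit is satisfiable and flat otherwise. Its number $n$ of coordinates satisfies $2^{N/t}\le n\le2^{N/t}\mathrm{poly}(N)$. The construction takes time $n\cdot2^{O(\log^2N)}$.*

**PROOF.** Assume that $N$ is large, and let $L\ge N$ be a polynomial bound on the number of gates. Let $m=\lceil\log_2(3L)\rceil$. Let $\mathbb F$ be the field of order $q$, where $q$ is the least power of two with $q\ge6k2^kmL+2$.

*Encoding.* We view the input as a matrix $M\in\mathbb F^{t\times r}$ with $r=\lceil N/(t\log_2q)\rceil$, ignoring surplus bits. The computation becomes a sequence $g_1,\dots,g_D\in\mathbb F$ with $D\le3L$. The first $D_0=tr$ values are the entries of $M$. Each later value extracts an input bit or evaluates a gate, so it has the form $g_i=G_i(g_{i'},g_{i''})$ with $i',i''<i$ and a fixed map $G_i:\mathbb F^2\to\mathbb F$. The circuit accepts if and only if $g_D=1$.

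Choose distinct points $e_1,\dots,e_D\in\{0,1\}^m$. Let $\chi_i$ be the multilinear polynomial that is one at $e_i$ and zero on the rest of $\{0,1\}^m$. Put $V_i=\sum_{j\le i}g_j\chi_j$. For $p\in\mathbb F^m$, the value $V_{D_0}(p)$ is a linear form in $M$. We write it as $\operatorname{trace}(MW_p)$ with $W_p\in\mathbb F^{r\times t}$.

For $i>D_0$ and $\omega\in\mathbb F^m$, define the curve
$$K_{i,\omega}(\xi)=(1-\xi)e_{i'}+\xi e_{i''}+\xi(\xi-1)\omega.$$
Then $V_{i-1}\circ K_{i,\omega}$ is a polynomial of degree at most $2m$ with values $g_{i'}$ at $0$ and $g_{i''}$ at $1$. Finally, let $E_1,\dots,E_k\in\mathbb F^{1\times t}$ be the rows of a Vandermonde matrix with distinct nodes. Any $t$ of them are linearly independent.

*The polytope.* The coordinates are $z_{j,w}\ge0$ for $1\le j\le k$ and $w\in\mathbb F^{1\times r}$, so $n=kq^r$. The auxiliary variables form the following non-negative measures, each of total mass at most one:

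- $\pi_p$ on matrices $Y\in\mathbb F^{t\times t}$, for $p\in\mathbb F^m$;
- $\nu_{i,p}$ on $\mathbb F$, for $D_0\le i\le D$ and $p\in\mathbb F^m$;
- $\zeta_{i,\omega}$ on univariate polynomials $H$ of degree at most $2m$, for $D_0<i\le D$ and $\omega\in\mathbb F^m$.

We impose four kinds of linear constraints.

1. For all $p$, $j$, and $w'\in\mathbb F^{1\times t}$, we require $\sum_{w:\,wW_p=w'}z_{j,w}\le\pi_p\{Y:E_jY=w'\}$.
2. The image of $\pi_p$ under the trace is $\nu_{D_0,p}$.
3. For all $i>D_0$, $\omega$, and $\xi\notin\{0,1\}$, let $p=K_{i,\omega}(\xi)$. The image of $\zeta_{i,\omega}$ under $H\mapsto H(\xi)$ is $\nu_{i-1,p}$. Its image under $H\mapsto H(\xi)+G_i(H(0),H(1))\chi_i(p)$ is $\nu_{i,p}$.
4. Each $\zeta_{D,\omega}$ is supported on polynomials with $G_D(H(0),H(1))=1$.

Let $P$ be the projection onto $z$. It contains $0$. Constraint 1 gives $\sum_wz_{j,w}\le1$ for each $j$, so $z\in[0,1]^n$ and $\#(z)\le k$. The system can be written down in time $n\cdot q^{O(m)}=n\cdot2^{O(\log^2N)}$.

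*Satisfiable circuits.* Let $M$ be accepted. Take unit masses at $MW_p$, $V_i(p)$, and $V_{i-1}\circ K_{i,\omega}$, respectively. Set $z_{j,w}=1$ if $w=E_jM$, and $z_{j,w}=0$ otherwise. All constraints hold, so $P$ is peaked.

*Unsatisfiable circuits.* Fix a solution of the system. We claim that every matrix $M$ satisfies
$$\mathbb E_p\bigl[\pi_p(MW_p)\bigr]\le\frac1{k2^k},\tag{6}$$
where $p$ is uniform. With the polynomials $V_i$ that belong to $M$, define
$$\delta_i=\mathbb E_p\bigl[\nu_{i,p}(V_i(p))\bigr],\qquad\eta_i=\mathbb E_\omega\bigl[\zeta_{i,\omega}(V_{i-1}\circ K_{i,\omega})\bigr].$$
If $\omega$ and $\xi\notin\{0,1\}$ are uniform and independent, then $K_{i,\omega}(\xi)$ is uniform. A polynomial $H\ne V_{i-1}\circ K_{i,\omega}$ agrees with $V_{i-1}\circ K_{i,\omega}$ in at most $2m$ points. Hence the first half of constraint 3 gives
$$\delta_{i-1}\le\eta_i+\frac{2m}{q-2}.$$
The map in the second half sends $V_{i-1}\circ K_{i,\omega}$ to $V_i(p)$, so $\eta_i\le\delta_i$. Since $M$ is rejected, constraint 4 gives $\eta_D=0$. It follows that $\delta_{D_0}\le2mD/(q-2)\le1/(k2^k)$. By constraint 2, this implies (6).

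Now let $B$ be a set of at most $k$ coordinates. Let $J_p(Y)$ count the indices $j$ for which some $(j,w)\in B$ satisfies $wW_p=E_jY$. By constraint 1,
$$z(B)\le\sum_Y\pi_p(Y)\,J_p(Y)\qquad\text{for every }p.$$
Any $t$ elements $(j,w)$ of $B$ with distinct indices $j$ determine a unique matrix $M$ through the equations $E_jM=w$. This yields a list of at most $2^k$ matrices, which does not depend on $p$. If $J_p(Y)\ge t$, then some $M$ in the list satisfies $E_jY=E_jMW_p$ for $t$ indices $j$, and hence $Y=MW_p$. Averaging over $p$ and using (6), we obtain
$$z(B)\le(t-1)+k\cdot2^k\cdot\frac1{k2^k}=t.$$
Thus $P$ is flat. □

**Theorem 10** *Fix a sufficiently small $\varepsilon>0$, and let $t\ge c_\alpha/\varepsilon^2-O(1/\varepsilon)$ be as in Lemma 7. Suppose that a randomized algorithm achieves the ratio $(1-\varepsilon)\alpha$ on $\mathcal L_\alpha$ in time $O(n^\tau)$. Then satisfiability of polynomial-size circuits with $N$ inputs can be decided with bounded error in time $O(2^{(\tau+C_0)N/t})$, where $C_0$ is an absolute constant.*

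**PROOF.** Construct $P$ by Lemma 9, using the parameters of Lemma 7. For large $N$, we have $f_P\in\mathcal L_\alpha$. Run the algorithm on $f_P$ and $k$, and evaluate its output $x$ by linear programming. Accept if $f_P(x)>(1-\varepsilon')\alpha k$. By (4), this decides satisfiability with bounded error. The time is $O(n^\tau)+n^{O(1)}$, and $n\le2^{N/t}\mathrm{poly}(N)$. □

Consequently, $\tau\ge c_\alpha/\varepsilon^2-O(1/\varepsilon)$, unless some $\delta>0$ admits a randomized $O(2^{(1-\delta)N})$-time satisfiability algorithm for circuits of every polynomial size. If we only assume that 3SAT needs randomized time $2^{\Omega(N)}$, we still get $\tau=\Omega(1/\varepsilon^2)$.

By letting $k$ grow, we can rule out $\varepsilon=0$ under a weaker assumption.

**Theorem 11** *Given $f\in\mathcal L_\alpha$ and $k$, it is NP-hard to distinguish $\mathrm{opt}=k$ from $\mathrm{opt}\le\bigl(1-\frac1{5\sqrt k}\bigr)\alpha k$. In particular, no randomized polynomial-time algorithm achieves the ratio $\alpha$ on $\mathcal L_\alpha$ unless $\mathsf{NP}=\mathsf{RP}$.*

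**PROOF.** For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with clique number at least $N^{1-\delta}$ from those with clique number at most $N^\delta$ [14]. Let $r=\lceil3/\alpha\rceil$ and $\delta=1/(2r)$. We choose
$$k=\lceil N^{1-\delta}\rceil,\qquad t=\lfloor\alpha k/2\rfloor,\qquad\varepsilon=1/\lceil4\sqrt k\rceil.$$
For large $N$, these parameters satisfy (5), since $k-t\ge k/2$ and $2\pi\varepsilon^2k^2\le\pi k/8$.

Let $P$ consist of all $z\in[0,1]^N$ with $\#(z)\le k$ and $z(I)\le1$ for every independent set $I$ of size $r$. After polynomial padding, $f_P\in\mathcal L_\alpha$. A clique of size $k$ makes $P$ peaked.

Suppose instead that the clique number is at most $N^\delta$, and let $z\in P$. The set $\{i:z_i>1/r\}$ contains no independent set of size $r$. By the Erdős–Szekeres bound on Ramsey numbers, it has at most $(N^\delta+1)^{r-1}=O(\sqrt N)$ elements. For $|B|\le k$, we get $z(B)\le k/r+O(\sqrt N)\le t$. Thus $P$ is flat, and (4) completes the proof. □

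## 6 Derandomization

Section 4 of [3] replaces randomized rounding by a search through a pairwise independent sample space. Pairwise independence controls the number of ones, but it does not preserve (N2) for clauses of length $\ell\ge3$. In fact, every point of the space can be bad.

**Theorem 12** *Fix $\ell\ge3$. Let either $d=2$ and $\rho=\frac{\ell+1}{2\ell}$, or $d=\ell-1$ and $\rho=\rho_\ell-\ell^{-\ell}$. For all large $k$, there are a weighted instance of Max-$\ell$SAT-CC with a unique fractional optimum $y$ and a polynomial-size $d$-wise independent sample space with marginals $y$ such that every sample point, trimmed or not, has value at most $(\rho+o(1))\cdot\mathrm{opt}$.*

**PROOF.** Split $n=\ell k$ variables into $k$ blocks of size $\ell$. The disjunction of each block gets weight one. In addition, we spread a total weight of one evenly over all disjunctions of $\ell$ distinct variables. Then $\mathrm{opt}\ge k$. All literals are positive, so trimming never helps.

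The vector $y=(\frac1\ell,\dots,\frac1\ell)$ attains the total weight $k+1$ in the relaxation. In any fractional optimum, every $\ell$ entries must therefore sum to at least one. Since $\#(y)\le n/\ell$, averaging shows that all these sums equal one. Hence the optimum is unique.

Next, we choose a distribution on $\{0,1\}^\ell$ for a single block. In the first case, we use the classical extremal distribution for the second Bonferroni inequality: each vector with one or two ones has probability $\ell^{-2}$, and the zero vector has the remaining probability. In the second case, we add $(-1)^{\#(x)}\ell^{-\ell}$ to the probability of each $x$ under independent rounding. In both cases, the distribution is $d$-wise independent with marginals $1/\ell$, and it produces a non-zero vector with probability $\rho$.

All probabilities are multiples of $\ell^{-\ell}$. So the distribution is the image of the uniform distribution on a group $G$ of order $\ell^\ell$ under some map $\Phi$. We take $G$ to be a product of groups of prime order. Applying the standard construction by random polynomials to each factor gives $d$-wise independent uniform variables $U_1,\dots,U_k\in G$ on a space of size $k^{O(1)}$.

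Assign $\Phi(U_j+c_j)$ to block $j$. For any fixed shifts $c_1,\dots,c_k\in G$, the resulting $n$ bits are $d$-wise independent with marginals $y$. Now choose the shifts independently and uniformly. By Hoeffding's inequality, a given sample point satisfies more than $\rho k+k^{2/3}$ block clauses with probability at most $\exp(-2k^{1/3})$. By the union bound, there are shifts for which this happens at no sample point. Every sample point then has value at most $\rho k+k^{2/3}+1$. □

For $\ell=3$, the pairwise independent space gives $2/3$ instead of $19/27$. For $\ell\ge4$, it gives at most $5/8$, which is below Sviridenko's ratio $1-e^{-1}$. We make no claim about the particular space of Even et al. [6] cited in [3]; the theorem shows that its pairwise independence cannot justify the guarantee. The repair is to use $\ell$-wise independence, which preserves the probability of satisfying each clause and still allows polynomial-size spaces for fixed $\ell$. By Theorem 12, no smaller degree of independence suffices in general.
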